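\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{property}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Learning Interaction Kernels \\ without a Coercivity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the interaction kernel of an $N$-particle system from its trajectories. Existing guarantees assume the {\it coercivity condition}, which says that the least-squares risk is strongly convex in the $L^2$ norm induced by the pairwise displacements. Lu, Maggioni and Tang conjectured that this condition holds widely, but it has been verified only in special cases. We prove it for every kernel in their admissible class, every positive noise level, every dimension and every i.i.d.\ initial law. The coercivity constant has the optimal order $1/N$, uniformly in time, and after any positive time the initial law may be arbitrary. On a finite-dimensional hypothesis space and a fixed time horizon, the constant is independent of $N$. We also treat discontinuous kernels, equilibrium laws at all temperatures, and smooth systems without noise. The proofs view the force on a particle as the output of a sum-pooled convolutional layer, and extend a Hessian bound of Zhong, Song and Dhillon from independent patches to dependent ones.
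\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
Systems of particles with pairwise interactions are used to model molecules, swarms and opinions. The interaction law is often unknown, and a line of work estimates it from observed trajectories by least squares \cite{bfhm17,lztm19,lmt21,lmt22}. Although the state has $Nd$ coordinates, these estimators converge at the rate of a one-dimensional regression problem, up to logarithmic factors.

The guarantees rest on an assumption. One observes only the total force on each particle, which is a sum of $N-1$ values of the kernel, and errors in these values could cancel. The coercivity condition assumes that they do not. It was checked at the initial time for special initial laws, observed numerically at later times, and conjectured to hold far more generally \cite{lztm19,lmt21}. The obstacle is that the particles become dependent as soon as they interact.

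A similar question arises for convolutional neural networks (CNNs), where one observes the sum of a shared function over several patches. Zhong, Song and Dhillon \cite[Appendix D.1.2]{zsd17} lower bound the Hessian of a non-overlapping CNN in two steps. First, they center each patch, and independence bounds the second moment of the pooled sum below by the sum of the variances. Second, they compare a correlated law with a product law, using that a variance is a minimum over constants and hence respects a pointwise comparison of densities.

We apply this idea with the other particles as the patches. A comparison of the whole joint law with a product law would lose a factor $e^{\Theta(N)}$. We show that it suffices to compare one or two particles at a time, which loses only a constant.

Our results are as follows.
\begin{enumerate}
\item Noisy systems with admissible kernels are coercive with constant $\Omega(1/N)$, uniformly in time (Theorem~\ref{thm:main}). No convexity, ergodicity or weakness of the interaction is assumed. On compact subintervals of $(0,\infty)$, the kernel need only be bounded and measurable (Theorem~\ref{thm:rough}).
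\item The same order holds at equilibrium for a large class of potentials (Theorem~\ref{thm:gibbs}), and for smooth noise-free systems with, for instance, Gaussian initial data (Theorem~\ref{thm:det}).
\item The order $1/N$ is optimal, and it improves to a constant on finite-dimensional hypothesis spaces (Theorem~\ref{thm:N}).
\end{enumerate}

\section{Related Work}
A coercivity condition for kernel learning first appeared in \cite{bfhm17}. The finite-$N$ version underlies the rates of \cite{lztm19,lmt21} for deterministic systems and of \cite{lmt22} for noisy ones. It holds when the displacements from a given particle are conditionally i.i.d.\ \cite{lmt21,wsl23}, which covers i.i.d.\ and certain exchangeable Gaussian positions at time zero. In the mean-field limit the inverse problem is ill-posed \cite{ll23a}.

The closest works are those of Li, Lu, Maggioni, Tang and Zhang \cite{llmtz21} and of Li and Lu \cite{ll23b}. The first treats linear systems and a family of stationary three-particle systems. The second treats $N$ particles with potentials such as $(\alpha+|z|^\theta)^\gamma$, at equilibrium or over long times. Both prove that the cross term between two displacements is a positive definite form. Section~\ref{sec:noisy} shows that this term can be negative, so a general proof has to tolerate some cancellation. In the literature through 2025, we know of no result for general nonlinear kernels at positive times.

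Besides \cite{zsd17}, we borrow several known devices. The stability of variance under bounded changes of density goes back to Holley and Stroock \cite{hs87}. Testing against a centered variable is the Cram\'er--Rao method, and sums of conditionally centered variables were bounded at all temperatures by Chatterjee \cite{c07}. The Gibbs form of the path law appears in \cite{bz99}. Theorem~\ref{thm:rough} uses a cavity argument. Theorem~\ref{thm:gibbs} applies the Hubbard--Stratonovich transform to the negative definite potentials of \cite{llmtz21,ll23b}. Derivative bounds like those in Claim~\ref{cla:flow} are standard for mean-field flows \cite{bh77}.

{\bf Notations.}
We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about $0$. For a random vector, $\Var(f)=\E|f-\E f|^2$. The space $\cK_R$ consists of the measurable functions $K:\R^d\to\R^d$ that vanish outside $B_R$, and $\|K\|_2$ is the Lebesgue $L^2$ norm. Positive constants $c,C$ may change between lines and never depend on $N$ or $K$.

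\section{Problem Formulation}
Let $N\ge2$ particles in $\R^d$ evolve by
\begin{equation}\label{eq:model}
\mathrm{d}X^i_t=F^i_b(X_t)\dd t+\sigma\dd W^i_t,
\qquad
F_K^i(x)=\frac1N\sum_{j\ne i}K(x_j-x_i),
\end{equation}
where the $W^i$ are independent Brownian motions, independent of $X_0$. Let $P_t$ be the law of $X_t$. For any law $P$ of the positions, define
\[
\cE_P(K)=\frac1N\sum_{i}\E_P|F^i_K|^2,
\qquad
\|K\|_P^2=\frac1{N(N-1)}\sum_{i\neq j}\E_P|K(x_j-x_i)|^2 .
\]
The excess least-squares risk of the candidate $b+K$ is $\cE_P(K)$, so $\cE_P$ is the Hessian of the risk up to a factor $2$. The coercivity constant on a space $\cH$ is the infimum of $\cE_P(K)/\|K\|_P^2$ over $K\in\cH$ with $0<\|K\|_P<\infty$. Put $\gamma_N=(N-1)/N^2$. For exchangeable $P$,
\begin{equation}\label{eq:split}
\cE_P(K)=\gamma_N\|K\|_P^2+(N-2)\gamma_N\,\E_P\big[K(x_2-x_1)\cdot K(x_3-x_1)\big].
\end{equation}
We call the last expectation the {\it cross term}.

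\begin{definition}
A law $P$ is $\kappa$-coercive on $\cH$ if $\cE_P(K)\ge\kappa\gamma_N\|K\|_P^2$ for all $K\in\cH$ with $\|K\|_P<\infty$. We say ``on $L^2$'' when $\cH$ contains all measurable kernels.
\end{definition}

A sufficient condition is that, for every $i$,
\begin{equation}\label{eq:goal}
\E_P\Big|\sum_{j\ne i}K(x_j-x_i)\Big|^2\ \ge\ \kappa\sum_{j\ne i}\E_P|K(x_j-x_i)|^2 .
\end{equation}
Both sides of the definition are linear in $P$, so mixtures of $\kappa$-coercive laws are $\kappa$-coercive. In particular, bounds at fixed times imply the time-averaged conditions of \cite{lztm19,lmt22}, for discrete or continuous observations. We do not require $K$ to be radial.

Each result about the dynamics uses one of three properties of the true kernel.

\begin{property}\label{pro:grad}
$b(z)=az+\nabla\Phi(z)$, where $a\ge0$, $\Phi$ is even and $C^2$, and the functions $\Phi$, $\nabla\Phi$, $\nabla^2\Phi$ and $a\,z\cdot\nabla\Phi(z)$ are bounded.
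\end{property}
\begin{property}\label{pro:bounded}
$b$ is measurable and $|b|\le L$.
\end{property}
\begin{property}\label{pro:smooth}
$b$ is $C^3$, and $b$ and its derivatives up to order three are bounded.
\end{property}

Following \cite{lztm19,lmt22}, a kernel is {\it admissible} if $b(z)=\phi(|z|)z$ with $\phi\in C^1([0,\infty))$ of compact support. Every admissible kernel has Property~\ref{pro:grad}, with $a=0$ and $\Phi(z)=-\int_{|z|}^\infty r\phi(r)\dd r$. Linear systems correspond to $\Phi=0$.

\section{Coercivity of Noisy Systems}\label{sec:noisy}
Our main result is the following. Its constants are made explicit in Theorem~\ref{thm:formal}.

\begin{theorem}[Coercivity for smooth potentials]\label{thm:main}
Assume Property~\ref{pro:grad} and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $P_0$ is a mixture of i.i.d.\ laws, then $P_t$ is $\kappa$-coercive on $L^2$ for all $t\le T$, with $\kappa=\kappa(b,\sigma,T)>0$.
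\item[(b)] For arbitrary $P_0$ and $s>0$, the law $P_t$ is $\kappa$-coercive on $\cK_R$ for all $t\ge s$, with $\kappa=\kappa(b,\sigma,R,s)>0$.
\item[(c)] If $P_0$ is a mixture of i.i.d.\ laws, then $P_t$ is $\kappa$-coercive on $\cK_R$ for all $t\ge0$, with $\kappa=\kappa(b,\sigma,R)>0$.
\end{enumerate}
None of these constants depends on $N$ or on $P_0$.
\end{theorem}

Models of opinion dynamics often have discontinuous kernels. The next result covers them, as well as forces that are not gradients.

\begin{theorem}[Coercivity for bounded kernels]\label{thm:rough}
Assume Property~\ref{pro:bounded} and $\sigma>0$. Let $P_0$ be arbitrary, and let $\alpha$ be the expected fraction of pairs $i\ne j$ with $|X^i_0-X^j_0|\le D$. For $0<s\le t\le T$, the law $P_t$ is $c\alpha$-coercive on $\cK_R$, where $c=c(d,L,\sigma,R,D,s,T)>0$.
\end{theorem}

The following example shows that the noise matters, even for i.i.d.\ initial data. Take $d=1$, $N=3$, $\sigma=0$, initial positions i.i.d.\ uniform on $\{-1,0,1\}$, and an admissible $b$ with $b(2)\ne2b(1)$. If the three positions are distinct, the configuration at time $t$ is $\{-u,0,u\}$, where $\dot u=-(b(u)+b(2u))/3$ and $u(0)=1$. If exactly two sites are occupied, their distance is $\ell_1$ or $\ell_2$, where $\dot\ell_k=-b(\ell_k)$ and $\ell_k(0)=k$. Comparing derivatives at $0$ shows that $u,2u,\ell_1,\ell_2$ are distinct for small $t>0$. Fix such a $t$ and a smooth, odd, compactly supported $K$ with
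\[
K(u)=1,\qquad K(2u)=-1,\qquad K(\ell_1)=K(\ell_2)=0 .
\]
Every force $F^i_K$ then vanishes almost surely, although $\|K\|_{P_t}>0$. Since $P_t$ depends weakly continuously on $\sigma$, the constant in Theorem~\ref{thm:main}(a) must tend to $0$ as $\sigma\to0$. By \eqref{eq:split}, the cross term is negative for small $\sigma>0$.

\section{Coercivity at Equilibrium and without Noise}
Call $\Psi:\R^d\to\R$ {\it negative definite} if it is continuous and even, $\Psi(0)=0$, and the kernel $\Gamma(z,z')=\Psi(z)+\Psi(z')-\Psi(z-z')$ is positive semidefinite. The standard examples are $(\alpha+|z|^\theta)^\gamma-\alpha^\gamma$ with $\alpha\ge0$, $0<\theta\le2$ and $0<\gamma\le1$. We may add any even bounded function to such a potential.

\begin{theorem}[Coercivity at equilibrium]\label{thm:gibbs}
Let $\Psi$ be negative definite and let $\Phi$ be even, bounded and measurable. Suppose that under $P$ the displacements $(x_j-x_1)_{j\ge2}$ have a density proportional to
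\[
\exp\Big(-\frac{2}{\sigma^2N}\sum_{i<j}(\Psi+\Phi)(x_i-x_j)\Big).
\]
Then $P$ is $\kappa$-coercive on $L^2$ with $\kappa=\frac12\exp(-16\|\Phi\|_\infty/\sigma^2)$.
\end{theorem}

Without noise, the example above shows that some assumption on the initial law is necessary. A smooth positive density is enough.

\begin{theorem}[Coercivity without noise]\label{thm:det}
Assume Property~\ref{pro:smooth} and $\sigma=0$. Let the initial positions be i.i.d.\ with density $e^{-V}$ and finite moments of all orders, where $V\in C^2(\R^d)$ and $|\nabla V(x)|+|\nabla^2V(x)|\le C(1+|x|)^q$ for some $q\ge0$. Then $P_t$ is $\kappa$-coercive on $\cK_R$ for all $t\le T$, with $\kappa=\kappa(b,V,R,T)>0$.
\end{theorem}

\section{Dependence on the Number of Particles}
The bounds above have order $1/N$. This is the correct order when the hypothesis space contains rapidly oscillating kernels. A fixed finite-dimensional space does better.

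\begin{theorem}[Optimal dependence on $N$]\label{thm:N}\leavevmode
\begin{enumerate}
\item[(a)] Suppose the displacements $(x_j-x_1)_{j\ge2}$ have a positive density under $P$. Then the coercivity constant on the admissible kernels in $\cK_R$ is at most $\gamma_N$.
\item[(b)] Let the initial positions be i.i.d.\ from a fixed law. Assume either the hypotheses of Theorem~\ref{thm:main} with $a=0$, or those of Theorem~\ref{thm:det}. Let $\bar P=\int P_t\,\pi(\mathrm{d}t)$, where $\pi\ne\delta_0$ is a probability measure on $[0,T]$. For every finite-dimensional space $\cH\subset\cK_R$ of continuous kernels, there is $c_\cH>0$ such that
\[
\cE_{\bar P}(K)\ge c_\cH\|K\|_{\bar P}^2\qquad\text{for all }K\in\cH\text{ and all }N\ge2 .
\]
For all large $N$, the cross term alone satisfies such a bound.
\end{enumerate}
\end{theorem}

\section{Recovery Guarantee}
Theorem~\ref{thm:main}(c) verifies the coercivity hypothesis in the nonparametric rates of \cite{lmt22}, for all admissible kernels and i.i.d.\ initial laws. Since $N$ particles are observed and $N\gamma_N\ge1/2$, it also gives bounds that do not deteriorate with $N$.

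\begin{corollary}\label{cor:stat}
Let $b\in\cK_R$ be admissible, let $\sigma>0$, and let $P_0$ be a mixture of i.i.d.\ laws. Put $\bar P=T^{-1}\int_0^TP_t\dd t$, and take $\kappa$ from Theorem~\ref{thm:main}(c).
\begin{enumerate}
\item[(a)] For bounded $K\in\cK_R$, the Kullback--Leibler divergence of the law of $(X_t)_{t\le T}$ under $b$ from its law under $b+K$ is at least $\kappa T\|K\|_{\bar P}^2/(4\sigma^2)$.
\item[(b)] Let $\cH\subset\cK_R$ be an $n$-dimensional space of continuous kernels containing $b$. Let $\hat b$ maximize the likelihood of $M$ independent trajectories over $\cH$. As $M\to\infty$, $\sqrt M(\hat b-b)$ converges in law to a centered Gaussian $\zeta$ with $\E\|\zeta\|_{\bar P}^2\le2\sigma^2n/(\kappa T)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
For noisy systems with admissible kernels and i.i.d.\ initial data, coercivity follows from the model, with the optimal dependence on $N$ and no loss in time. Our answer in the noise-free case is partial. It needs three derivatives of the kernel, and it excludes initial densities with a sharp boundary, such as the uniform law on a cube. Singular forces and second-order dynamics are also not covered.

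\section{Proof Sketch}
Fix particle $1$ and condition on it. The quantity to bound is the second moment of a pooled sum $S=\sum_jf_j$, where $f_j$ depends only on particle $j$.

\subsection{Independent particles}
Under a product law $\mu$, the centered terms $h_j=f_j-\E_\mu f_j$ are orthogonal, so $\E|S|^2\ge\sum_j\E|h_j|^2$. This is the bound for non-overlapping patches in \cite{zsd17}.

\subsection{Dependent particles}
Suppose the true law has density $p$ with respect to $\mu$. Let $q_j$ be the density of a law under which particle $j$ is independent of the rest, and put $G_j=h_jq_j/p$. Under the true law, $G_j$ is exactly orthogonal to every $f_k$ with $k\ne j$. The correlation of $S$ with $G=\sum_jG_j$ is therefore a sum of nonnegative terms. By Cauchy--Schwarz, it remains to bound $\E|G|^2$ from above. A diagonal term costs a change of measure for one particle, which is $O(1)$. An off-diagonal term measures the coupling of two particles, which is $O(1/N)$. Hence the two kinds of terms contribute the same order, however strong the interaction is.

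\subsection{Finding the density}
With a smooth potential and noise, we take each particle to be a whole path and obtain $p$ from the formulas of Girsanov and It\^o. For bounded kernels, $q_j$ is the density of the system from which particle $j$ has been detached. Without noise, we differentiate the backward flow.

\begin{thebibliography}{LLMTZ21}
\bibitem[BFHM17]{bfhm17} M. Bongini, M. Fornasier, M. Hansen and M. Maggioni. Inferring interaction rules from observations of evolutive systems I: the variational approach. {\it Math. Models Methods Appl. Sci.}, 2017.
\bibitem[BH77]{bh77} W. Braun and K. Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. {\it Comm. Math. Phys.}, 1977.
\bibitem[BZ99]{bz99} G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 1999.
\bibitem[Cha07]{c07} S. Chatterjee. Estimation in spin glasses: a first step. {\it Ann. Statist.}, 2007.
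\bibitem[HS87]{hs87} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. {\it J. Stat. Phys.}, 1987.
\bibitem[LaL23]{ll23a} Q. Lang and F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. {\it Found. Data Sci.}, 2023.
\bibitem[LiL23]{ll23b} Z. Li and F. Lu. On the coercivity condition in the learning of interacting particle systems. {\it Stoch. Dyn.}, 2023.
\bibitem[LLMTZ21]{llmtz21} Z. Li, F. Lu, M. Maggioni, S. Tang and C. Zhang. On the identifiability of interaction functions in systems of interacting particles. {\it Stochastic Process. Appl.}, 2021.
\bibitem[LMT21]{lmt21} F. Lu, M. Maggioni and S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. {\it J. Mach. Learn. Res.}, 2021.
\bibitem[LMT22]{lmt22} F. Lu, M. Maggioni and S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. {\it Found. Comput. Math.}, 2022.
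\bibitem[LZTM19]{lztm19} F. Lu, M. Zhong, S. Tang and M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. {\it Proc. Natl. Acad. Sci. USA}, 2019.
\bibitem[Szn91]{s91} A.-S. Sznitman. Topics in propagation of chaos. {\it Lecture Notes in Math.} 1464, 1991.
\bibitem[WSL23]{wsl23} X. Wang, I. Seroussi and F. Lu. Optimal minimax rate of learning interaction kernels. arXiv preprint, 2023.
\bibitem[ZSD17]{zsd17} K. Zhong, Z. Song and I. S. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Preliminaries}
We record two standard facts, with proofs.

\begin{fact}\label{fac:density}
Let $\xi_t=\xi_0+\int_0^t\beta_u\dd u+\sqrt2\,W_t$ in $\R^d$, where $\beta$ is progressively measurable and $|\beta|\le L$. Then $\xi_t$ has a density bounded by $C(d,L)\max(1,t^{-d/2})$.
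\end{fact}
\begin{proof}
Add an independent $N(0,\epsilon I)$ vector to $\xi_0$, keeping $\beta$ unchanged. The supremum $m(t)$ of the density of $\xi_t$ is then bounded in $t$. For $f\in C_c^\infty$, apply It\^o's formula to $(e^{(t-u)\Delta}f)(\xi_u)$ on $[t/2,t]$. The heat kernel bounds $\|e^{\tau\Delta}f\|_\infty\le C\tau^{-d/2}\|f\|_1$ and $\|\nabla e^{\tau\Delta}f\|_1\le C\tau^{-1/2}\|f\|_1$ give
\[
m(t)\le Ct^{-d/2}+CL\int_{t/2}^t m(u)(t-u)^{-1/2}\dd u .
\]
Thus $m_*=\sup_{t\le t_0}t^{d/2}m(t)$ satisfies $m_*\le C+CL\sqrt{t_0}\,m_*$. For small $t_0=t_0(d,L)$, this bounds $m_*$ independently of $\epsilon$ and of the law of $\xi_0$. For $t>t_0$, restart at time $t-t_0$. Finally let $\epsilon\to0$.
\end{proof}

\begin{fact}\label{fac:gronwall}
Let $e_1,\dots,e_N\ge0$ have average $\bar e$. Suppose $|w_i(0)|\le e_i$ and $|\dot w_i|\le C\big(|w_i|+\frac1N\sum_j|w_j|+e_i\big)$ on $[0,T]$. Then $|w_i|\le C'(e_i+\bar e)$ on $[0,T]$, where $C'$ depends only on $C$ and $T$.
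\end{fact}
\begin{proof}
Averaging over $i$ and applying Gr\"onwall's inequality bounds $\frac1N\sum_j|w_j|$ by a multiple of $\bar e$. Insert this bound and apply Gr\"onwall's inequality to each $w_i$.
\end{proof}

\section{Pooled Sums of Dependent Variables}

\begin{definition}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product probability measure. A probability measure $P$ is $A$-coupled over $\mu$ if it has a density $p=e^U$ such that, whatever the values of the undisplayed coordinates,
\begin{align*}
|U(x_j)-U(x_j')|&\le A &&\text{for all }j,\\
|U(x_j,x_k)-U(x_j',x_k)-U(x_j,x_k')+U(x_j',x_k')|&\le A/n&&\text{for all }j\ne k .
\end{align*}
\end{definition}
Conditioning an $A$-coupled law on some coordinates leaves an $A$-coupled law on the others. We never require $A$ to be small.

\begin{lemma}[Pooling inequality]\label{lem:pool}
Let $P$ be $A$-coupled over $\mu$, let $f_j\in L^2(\mu_j;\R^d)$, and put $S=\sum_jf_j(x_j)$. Then the $j$-th marginal of $P$ has a density in $[e^{-A},e^A]$ with respect to $\mu_j$, and
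\[
\Var_P(S)\ge\tfrac12e^{-A}\sum_j\Var_{\mu_j}(f_j).
\]
\end{lemma}
\begin{proof}
Let $q_j=\int p\dd\mu_j$ and $q_{jk}=\iint p\dd\mu_j\dd\mu_k$. These are probability densities in the remaining coordinates. The first condition gives $e^{-A}q_j\le p\le e^Aq_j$. Integrating over all coordinates other than $j$ proves the claim about marginals.

Put $h_j=f_j-\E_{\mu_j}f_j$, $v_j=\E_{\mu_j}|h_j|^2$ and $G_j=h_jq_j/p$. If $g\in L^2(P)$ does not depend on $x_j$, then $\E_P[g\cdot G_j]=\int g\cdot h_j\,q_j\dd\mu=0$. Hence
\[
\E_P[(S-\E_PS)\cdot G_j]=\int|h_j|^2q_j\dd\mu=v_j,
\qquad
\E_P|G_j|^2=\int|h_j|^2\frac{q_j^2}{p}\dd\mu\le e^Av_j .
\]
For $j\ne k$, suppressing the other coordinates,
\[
q_jq_k=\iint p(x_j',x_k)\,p(x_j,x_k')\dd\mu_j(x_j')\dd\mu_k(x_k').
\]
By the second condition, the integrand is within a factor $e^{A/n}$ of $p(x_j,x_k)\,p(x_j',x_k')$. Therefore $q_jq_k/p=q_{jk}(1+r)$ with $|r|\le e^{A/n}-1$. Since $\int h_j\cdot h_k\,q_{jk}\dd\mu=0$,
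\[
|\E_P[G_j\cdot G_k]|=\Big|\int h_j\cdot h_k\,q_{jk}\,r\dd\mu\Big|\le(e^{A/n}-1)\sqrt{v_jv_k}.
\]
Let $G=\sum_jG_j$ and $v=\sum_jv_j$. As $n(e^{A/n}-1)\le e^A-1$, we obtain $\E_P|G|^2\le2e^Av$. Cauchy--Schwarz now gives $v^2\le\Var_P(S)\cdot2e^Av$.
\end{proof}

\begin{corollary}\label{cor:pool}
In the setting of Lemma~\ref{lem:pool},
\[
\E_P|S|^2\ge\tfrac12\theta e^{-2A}\sum_j\E_P|f_j|^2
\]
in each of the following cases: (i) all $f_j$ have the same mean under $P$, and $\theta=1$; (ii) $\mu_j(f_j=0)\ge\theta$ for all $j$.
\end{corollary}
\begin{proof}
(i) We have $\Var_P(f_j)\le\E_P|f_j-\E_{\mu_j}f_j|^2\le e^A\Var_{\mu_j}(f_j)$. If $m$ is the common mean, then
\[
\E_P|S|^2=\Var_P(S)+n^2|m|^2\ge\tfrac12e^{-2A}\sum_j\big(\Var_P(f_j)+|m|^2\big).
\]
(ii) Cauchy--Schwarz gives $|\E_{\mu_j}f_j|^2\le(1-\theta)\E_{\mu_j}|f_j|^2$. Hence $\Var_{\mu_j}(f_j)\ge\theta\,\E_{\mu_j}|f_j|^2\ge\theta e^{-A}\E_P|f_j|^2$, and the lemma applies.
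\end{proof}

\section{Coercivity of Particle Systems}

\subsection{Smooth potentials}
With $\|\cdot\|$ denoting the supremum norm, set
\[
u_t=\frac{2\|\Phi\|}{\sigma^2}+t\|\Delta\Phi\|+\frac{t\,\|a\,z\cdot\nabla\Phi\|}{\sigma^2},
\qquad
v_t=\frac{t\|\nabla\Phi\|^2}{2\sigma^2},
\qquad
A_t=4u_t+24v_t .
\]
Let $\theta_s$ be the mass outside $B_R$ of the centered Gaussian with covariance $\big(\sigma^2\int_0^se^{-2ar}\dd r\big)I$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Parts (a), (b) and (c) of Theorem~\ref{thm:main} hold with $\kappa=\frac12e^{-2A_T}$, $\kappa=\frac12\theta_se^{-2A_s}$ and $\kappa=\frac12\theta_1e^{-2A_1}$, respectively.
\end{theorem}
\begin{proof}
Put $H(x)=\frac1N\sum_{i<j}\Phi(x_i-x_j)$ and $\bar X=\frac1N\sum_iX^i$. Since $\nabla\Phi$ is odd, $F^i_b(X)=a(\bar X-X^i)-\nabla_iH(X)$. Let $\eta$ solve $\dot\eta=-a(\eta+\bar X)$ with $\eta_0=0$, and set $Y^i=X^i+\eta$. Then $Y$ has the same displacements and initial law as $X$, and
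\[
\mathrm{d}Y=-aY\dd t-\nabla H(Y)\dd t+\sigma\dd W .
\]
We prove \eqref{eq:goal} for $Y$.

Suppose first that $Y_0$ has a product law, possibly a point mass. Let $\mu$ be the law on $[0,t]$ of the process with $H$ replaced by $0$. This is a product of $N$ path laws. By Girsanov's theorem, the logarithm of the density of the law of $Y$ with respect to $\mu$ is
\[
U=-\frac1{\sigma^2}\int_0^t\nabla H(Y_r)\cdot(\mathrm{d}Y_r+aY_r\dd r)-\frac1{2\sigma^2}\int_0^t|\nabla H(Y_r)|^2\dd r .
\]
It\^o's formula removes the stochastic integral:
\[
U=\frac{H(Y_0)-H(Y_t)}{\sigma^2}+\int_0^t\Big(\frac{\Delta H(Y_r)}2-\frac{a\,Y_r\cdot\nabla H(Y_r)}{\sigma^2}-\frac{|\nabla H(Y_r)|^2}{2\sigma^2}\Big)\dd r .
\]
This expression is defined for all continuous paths. With $z_{ij}=x_i-x_j$ and $\nabla\Phi(0)=0$,
\begin{gather*}
\Delta H=\frac2N\sum_{i<j}\Delta\Phi(z_{ij}),\qquad
x\cdot\nabla H=\frac1N\sum_{i<j}z_{ij}\cdot\nabla\Phi(z_{ij}),\\
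|\nabla H|^2=\frac1{N^2}\sum_{i,j,k}\nabla\Phi(z_{ij})\cdot\nabla\Phi(z_{ik}).
\end{gather*}
So $U$ is a sum of pair terms of size at most $u_t/N$ and triple terms of size at most $v_t/N^2$. One index occurs in at most $N$ pairs and $3N^2$ triples. Two distinct indices occur together in one pair and at most $6N$ triples. The first differences of $U$ are thus at most $2u_t+6v_t$, and its mixed differences are at most $(4u_t+24v_t)/N$. Hence the path law is $A_t$-coupled over $\mu$.

(a) By linearity we may take $P_0$ i.i.d. Condition on the path $Y^i$. The other paths are exchangeable and $A_t$-coupled. Apply Corollary~\ref{cor:pool}(i) to $f_j=K(Y^j_t-Y^i_t)$. These functions are in $L^2(\mu_j)$ almost surely, by $\|K\|_{P_t}<\infty$ and the bound on marginals. Averaging over $Y^i$ gives \eqref{eq:goal}, and $A_t\le A_T$.

(b) Condition on $Y_{t-s}$. By the Markov property, the paths on $[t-s,t]$ are $A_s$-coupled. Condition further on the $i$-th of these paths. Under $\mu_j$, the endpoint $Y^j_t$ is Gaussian with the covariance used to define $\theta_s$. Among balls of radius $R$, the one centered at the mean has the largest Gaussian mass. So $\mu_j(f_j=0)\ge\theta_s$ for $K\in\cK_R$. Apply Corollary~\ref{cor:pool}(ii) and average.

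(c) Use (a) for $t\le1$ and (b) with $s=1$ for $t\ge1$.
\end{proof}

\subsection{Bounded kernels}
Here we prove Theorem~\ref{thm:rough}. The density is no longer bounded, so we repeat the argument of Lemma~\ref{lem:pool} with different test functions.

Rescale space so that $\sigma=1$. Condition on $X_0=y$ and consider particle $1$. Let $Q=\bigotimes_jQ_j$ be the law on $[0,t]$ of independent Brownian motions started at $y$. For $J\subset\{2,\dots,N\}$, put $\beta^J_l=0$ if $l\in J$, and otherwise
\[
\beta_l^J=\frac1N\sum_{m\notin J\cup\{l\}}b(X^m-X^l).
\]
Define
\[
Z_J=\exp\sum_l\Big(\int_0^t\beta_l^J\cdot\mathrm{d}X^l-\frac12\int_0^t|\beta_l^J|^2\dd u\Big).
\]
We abbreviate $Z_\emptyset,Z_{\{j\}},Z_{\{j,k\}}$ to $Z,Z_j,Z_{jk}$. Each $Z_J$ is a probability density that does not depend on the paths in $J$. The weak solution of \eqref{eq:model} has law $P=ZQ$. Let $f_j=K(X^j_t-X^1_t)$ and $S=\sum_{j\ge2}f_j$.

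Assume for now that $\|K\|_2<\infty$. By Fact~\ref{fac:density},
\begin{equation}\label{eq:upper}
\E_P|f_j|^2\le C\|K\|_2^2 .
\end{equation}
Let $\widetilde K$ equal $K$ on $B_R$, vanish outside $B_{2R}$, and take the constant value on $B_{2R}\setminus B_R$ that makes $\int\widetilde K=0$. Then $K\cdot\widetilde K=|K|^2$ and $\|\widetilde K\|_2^2\le2\|K\|_2^2$. Let $g$ be the $N(0,tI)$ density, and put $\rho=Lt+2\sqrt{dt}$ and $I_1=\{j\ge2:|y_j-y_1|\le D\}$. For $j\in I_1$ define
\[
h_j=\mathbf 1\{|X^1_t-y_1|\le\rho\}\,\frac{\widetilde K(X^j_t-X^1_t)}{g(X^j_t-y_j)},
\qquad
G_j=h_j\frac{Z_j}{Z}.
\]
Where $h_j\ne0$, we have $|X^j_t-y_j|\le2R+\rho+D$. So for every path $X^1$,
\begin{equation}\label{eq:h}
|h_j|\le C|\widetilde K(X^j_t-X^1_t)|,\qquad\int h_j\dd Q_j=0,\qquad\int|h_j|^2\dd Q_j\le C\|K\|_2^2 .
\end{equation}

\begin{claim}\label{cla:diag}
$\E_P|G_j|^2\le C\|K\|_2^2$ and $\E_P[S\cdot G_j]\ge\frac34\|K\|_2^2$.
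\end{claim}
\begin{proof}
Let $Z'$ be the Girsanov density for the drifts $2\beta_l^{\{j\}}-\beta_l^\emptyset$, which are bounded by $3L$. Completing the square gives
\[
Z_j^2/Z=Z'\exp\Big(\int_0^t\sum_l|\beta_l^{\{j\}}-\beta_l^\emptyset|^2\dd u\Big)\le e^{2L^2t}Z',
\]
because the term $l=j$ is at most $L^2$ and every other term is at most $L^2/N^2$. Hence $\E_P|G_j|^2\le C\,\E_Q[Z'|h_j|^2]$. The first bound follows from \eqref{eq:h} and Fact~\ref{fac:density}, applied under $Z'Q$.

For $k\ne j$, integrating over $X^j$ first gives $\E_P[f_k\cdot G_j]=\E_Q[Z_jf_k\cdot h_j]=0$. The same integration gives
\[
\E_P[f_j\cdot G_j]=\|K\|_2^2\;\E_Q\big[Z_j\mathbf 1\{|X^1_t-y_1|\le\rho\}\big].
\]
Under $Z_jQ$ the drift of $X^1$ is at most $L$, so the last factor is at least $3/4$ by Chebyshev's inequality.
\end{proof}

\begin{claim}\label{cla:off}
For distinct $j,k\in I_1$, we have $|\E_P[G_j\cdot G_k]|\le C\|K\|_2^2/N$.
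\end{claim}
\begin{proof}
Put $\Lambda=Z_jZ_k/(ZZ_{jk})$ and $b_{lm}=b(X^m-X^l)$. In $\log\Lambda$, the stochastic integrals of a particle $l\notin\{j,k\}$ cancel, leaving $N^{-2}\int b_{lj}\cdot b_{lk}\dd u$. Particle $j$ contributes
\[
-\frac1N\int b_{jk}\cdot\mathrm{d}X^j+\int\Big(\frac{\beta_j^{\{k\}}\cdot b_{jk}}N+\frac{|b_{jk}|^2}{2N^2}\Big)\dd u,
\]
and particle $k$ contributes the symmetric expression. Thus $|\log\Lambda|\le|\xi|+4tL^2/N$, where
\[
\xi=\frac1N\Big(\int b_{jk}\cdot\mathrm{d}X^j+\int b_{kj}\cdot\mathrm{d}X^k\Big).
\]
The variable $\xi$ depends only on $X^j$ and $X^k$. Under $Q$ it is the final value of a continuous martingale with quadratic variation at most $2tL^2/N^2$, so $N\xi$ is sub-Gaussian uniformly in $N$. Therefore $r=\exp(|\xi|+4tL^2/N)-1$ satisfies $|\Lambda-1|\le r$ and $\|r\|_{L^2(Q_j\otimes Q_k)}\le C/N$.

By \eqref{eq:h}, $\E_Q[Z_{jk}h_j\cdot h_k]=0$. Hence
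\[
|\E_P[G_j\cdot G_k]|=\big|\E_Q[Z_{jk}\,h_j\cdot h_k\,(\Lambda-1)]\big|
\le\E_Q\Big[Z_{jk}\iint|h_j||h_k|\,r\dd Q_j\dd Q_k\Big].
\]
By Cauchy--Schwarz and \eqref{eq:h}, the inner integral is at most $C\|K\|_2^2/N$ for every $X^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
For $G=\sum_{j\in I_1}G_j$, the two claims give $\E_P[S\cdot G]\ge\frac34|I_1|\|K\|_2^2$ and $\E_P|G|^2\le C|I_1|\|K\|_2^2$. Hence $\E_P|S|^2\ge c|I_1|\|K\|_2^2$. The same holds for every particle. Averaging over the particle and over $y$ yields $\cE_{P_t}(K)\ge c\alpha\gamma_N\|K\|_2^2$, and \eqref{eq:upper} gives $\|K\|_2^2\ge c\|K\|_{P_t}^2$.

It remains to justify the assumption $\|K\|_2<\infty$ when $\alpha>0$. For bounded $K$, the proof of Claim~\ref{cla:diag} and Cauchy--Schwarz give $\E_P|f_j|^2\ge c\|K\|_2^2$ for $j\in I_1$, and so $\|K\|_{P_t}^2\ge c\alpha\|K\|_2^2$. By truncation and monotone convergence, $\|K\|_{P_t}<\infty$ implies $\|K\|_2<\infty$.
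\end{proof}

\subsection{Equilibrium}
\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Changing the base particle is a linear change of variables with determinant $\pm1$. By symmetry, it is therefore enough to prove \eqref{eq:goal} for $i=1$. Put $z_j=x_j-x_1$ and $\beta=2/\sigma^2$. The definition of $\Gamma$ gives
\[
\sum_{i<j}\Psi(z_i-z_j)=N\sum_j\Psi(z_j)-\frac12\sum_{i,j}\Gamma(z_i,z_j).
\]
Let $g$ be a centered Gaussian field on $\R^d$ with covariance $\beta\Gamma/N$. It has a jointly measurable version because $\Gamma$ is continuous. Since $z_1=0$ and $\Gamma(0,\cdot)=0$, the density of $(z_2,\dots,z_N)$ is proportional to
\[
\E_g\Big[e^{U(z)}\prod_{j\ge2}e^{g(z_j)-\beta\Psi(z_j)}\Big],
\qquad
U(z)=-\frac\beta N\sum_{i<j}\Phi(z_i-z_j).
\]
The total mass is finite and $U$ is bounded, so $e^{g-\beta\Psi}$ is almost surely integrable. Let $\mu_g$ be its normalization. The law of $z$ is a mixture of the exchangeable laws proportional to $e^U\mu_g^{\otimes(N-1)}$. Each of them is $A$-coupled with $A=4\beta\|\Phi\|_\infty$. Apply Corollary~\ref{cor:pool}(i) to $f_j=K(z_j)$ in each component and average.
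\end{proof}

\subsection{Systems without noise}
Assume the hypotheses of Theorem~\ref{thm:det}. Let $y(u)$ be the backward flow from $x$, so that $\dot y_i=-F^i_b(y)$ and $y(0)=x$. By Liouville's formula, $P_t$ has density $e^U$ with
\[
U(x)=-\sum_iV(y_i(t))+\frac1N\sum_{i\ne j}\int_0^t(\dv b)(y_j(u)-y_i(u))\dd u .
\]
Put $m_i=(1+|x_i|)^q$ and $\bar m=\frac1N\sum_im_i$.

\begin{claim}\label{cla:flow}
For $t\le T$ and $k\ne l$, we have $|\nabla_kU|\le C(m_k+\bar m)$ and $|\nabla_k\nabla_lU|\le C(m_k+m_l+\bar m)/N$.
\end{claim}
\begin{proof}
Let $\epsilon_{ik}=\mathbf 1\{i=k\}+1/N$. Then $\sum_i\epsilon_{ik}=2$ and $\sum_i\epsilon_{ik}\epsilon_{il}=3/N$. As $\epsilon_{ik}\ge1/N$, it follows that
\begin{equation}\label{eq:eps}
\frac1N\sum_j(\epsilon_{ik}+\epsilon_{jk})(\epsilon_{il}+\epsilon_{jl})\le8\,\epsilon_{ik}\epsilon_{il}.
\end{equation}
Differentiating the flow in $x_k$ and applying Fact~\ref{fac:gronwall} gives $|\partial_ky_i|\le C\epsilon_{ik}$. Differentiate again in $x_l$. By \eqref{eq:eps}, the terms containing $\nabla^2b$ are at most $C\epsilon_{ik}\epsilon_{il}$ in total. Fact~\ref{fac:gronwall} then gives $|\partial_k\partial_ly_i|\le C\epsilon_{ik}\epsilon_{il}$.

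Since $|y_i-x_i|\le T\|b\|_\infty$, the first two derivatives of $V$ at $y_i$ are at most $Cm_i$. The first sum in $U$ therefore contributes at most $C\sum_i\epsilon_{ik}m_i$ to $|\nabla_kU|$ and at most $C\sum_i\epsilon_{ik}\epsilon_{il}m_i$ to $|\nabla_k\nabla_lU|$. These are the stated bounds. By the same estimates and \eqref{eq:eps}, the second sum contributes at most $C$ and $C/N$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By exchangeability it suffices to consider particle $1$. Each particle moves by at most $T\|b\|_\infty$, so all moments of $|x_i|$ and of $\bar m$ are bounded uniformly in $N$ and $t\le T$. Choose $r$ and $m_*$ such that $P_t(|x_i|>r)\le1/8$ and $P_t(\bar m>m_*)\le1/8$.

Put $B=B_{r+2R}$ and $I=\{j\ge2:x_j\in B\}$. Condition on $x_1$, on $I$, and on the positions of the particles outside $I$. These determine the event
\[
\Omega=\Big\{|x_1|\le r,\ \ \frac1N\sum_{j\notin I}m_j\le m_*\Big\}.
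\]
The conditional law of $(x_j)_{j\in I}$ has density proportional to $e^U$ on $B^I$. On $\Omega$, integrating Claim~\ref{cla:flow} along segments in $B$ shows that this law is $C$-coupled over the uniform law. Also $x_1+B_R$ lies in $B$ and occupies at most half of its volume. By Corollary~\ref{cor:pool}(ii)'s variance bound, the variance of $K(\cdot-x_1)$ under the uniform law on $B$ is at least $\|K\|_2^2/(2|B|)$. Here $\|K\|_2<\infty$ follows from $\|K\|_{P_t}<\infty$ and the bound on marginals. The particles outside $I$ add only a constant to the force, so Lemma~\ref{lem:pool} gives
\[
\E\Big|\sum_{j\ge2}K(x_j-x_1)\Big|^2\ge c\,\|K\|_2^2\;\E\big[|I|\mathbf 1_\Omega\big]\ge\tfrac58\,c\,(N-1)\|K\|_2^2 .
\]

It remains to show $\|K\|_{P_t}^2\le C\|K\|_2^2$. Let $p_2$ be the conditional density of $x_2$ given all other positions. By Claim~\ref{cla:flow}, on $x_1+B_{R+1}$ the function $\log p_2$ is Lipschitz with constant
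\[
\lambda=C\Big(m_1+\frac1N\sum_{j\ne2}m_j\Big)\ge1 .
\]
For $x\in x_1+B_R$, we thus have $p_2\ge p_2(x)/e$ on $x+B_{1/\lambda}$. As $p_2$ integrates to one, $p_2(x)\le C\lambda^d$. Hence $\E|K(x_2-x_1)|^2\le C\,\E[\lambda^d]\,\|K\|_2^2\le C\|K\|_2^2$.
\end{proof}

\subsection{Dependence on $N$ and recovery}
\begin{proof}[Proof of Theorem~\ref{thm:N}]
(a) Fix a nonzero smooth $\chi$ with compact support in $(0,R)$, and put $K_m(z)=\chi(|z|)\cos(m|z|)z$. For distinct $i,j,k$, the pair $(|x_j-x_i|,|x_k-x_i|)$ has a density. By the Riemann--Lebesgue lemma, $\E[K_m(x_j-x_i)\cdot K_m(x_k-x_i)]\to0$ as $m\to\infty$, while $\|K_m\|_P^2\to\frac12\|K_0\|_P^2>0$. So $\cE_P(K_m)/\|K_m\|_P^2\to\gamma_N$.

(b) We use propagation of chaos \cite[Chapter I, Theorem 1.4]{s91}. For bounded Lipschitz $b$ and i.i.d.\ initial data, $(X_t^1,X_t^2,X_t^3)$ converges in law to $\nu_t^{\otimes3}$ as $N\to\infty$, where $\nu_t$ is the law of the solution of
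\[
\mathrm{d}\xi_t=\Big(\int b(x'-\xi_t)\,\nu_t(\mathrm{d}x')\Big)\dd t+\sigma\dd W_t .
\]
The synchronous coupling that proves this applies equally when $\sigma=0$. For $t>0$, the law $\nu_t$ is equivalent to Lebesgue measure. If $\sigma>0$, this follows from Girsanov's theorem. If $\sigma=0$, then $\nu_t$ is the image of a positive density under a bi-Lipschitz flow.

By dominated convergence, the cross term of $\bar P$ converges, for each $K\in\cH$, to
\[
\cE_\infty(K)=\iint\Big|\int K(x'-x)\,\nu_t(\mathrm{d}x')\Big|^2\nu_t(\mathrm{d}x)\,\pi(\mathrm{d}t).
\]
If $\cE_\infty(K)=0$, then for some $t>0$ the inner convolution vanishes almost everywhere, so $\widehat K(-\omega)\widehat\nu_t(\omega)=0$ for all $\omega$. Now $\widehat\nu_t$ is nonzero near the origin, and $\widehat K$ is real analytic because $K$ has compact support. Hence $K=0$, and $\cE_\infty$ is positive definite on $\cH$.

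Quadratic forms that converge pointwise on a finite-dimensional space converge uniformly on its unit sphere. So for $N\ge N_0$ the cross term is at least $c\|K\|_\infty^2\ge c\|K\|_{\bar P}^2$, and \eqref{eq:split} gives the bound for these $N$. The finitely many smaller $N$ are covered by Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:det}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
(a) By Girsanov's theorem the divergence equals $NT\cE_{\bar P}(K)/(2\sigma^2)$. Apply Theorem~\ref{thm:main}(c) and $N\gamma_N\ge1/2$.

(b) The law $\bar P$ has full support, so $\|\cdot\|_{\bar P}$ is a norm on $\cH$. Choose an orthonormal basis $e_1,\dots,e_n$. The log-likelihood is quadratic in the coefficients. The coefficient vector of $\hat b-b$ equals $\bar J^{-1}\bar\psi$, where the bars denote averages over the $M$ trajectories of
\[
J_{kl}=\frac1{\sigma^2}\sum_i\int_0^TF^i_{e_k}\cdot F^i_{e_l}\dd t,
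\qquad
\psi_k=\frac1\sigma\sum_i\int_0^TF^i_{e_k}\cdot\mathrm{d}W^i .
\]
The vector $\psi$ is centered with covariance $\E J$, and $\E J\succeq\kappa T/(2\sigma^2)\cdot I$ by Theorem~\ref{thm:main}(c). By the law of large numbers, $\bar J$ is eventually invertible. By the central limit theorem, the limit law is $N(0,(\E J)^{-1})$, whose covariance has trace at most $2\sigma^2n/(\kappa T)$.
\end{proof}

\end{document}
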